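# Short proofs of differential approximation bounds for some routing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bazgan, Hassin and Monnot proved that $k$VRP is $\frac12$ differential approximable for every $k\ge3$, even without the triangle inequality. We give a proof of a few lines, which uses one maximum weight matching and has no case analysis. The same proof raises their bound for CONSTRAINED VRP, where the route constraint is given by a metric, from $\frac13$ to $\frac12$. A second short argument, with one 2-matching, gives their bounds for METRIC $k$VRP, namely $\frac35$ for $k=4$ and $\frac23$ for $k\ge5$, without using the triangle inequality. Throughout, lengths are symmetric and the number of vehicles is unrestricted.

**Keywords:** differential ratio, approximation algorithm, VRP, savings, matching

## 1 Introduction

In a vehicle routing problem, customers are served by routes that leave a depot and return to it, and the total length is to be minimized. In $k$VRP a route serves at most $k$ customers. In CONSTRAINED VRP a route has a bounded duration, measured in a metric that may be unrelated to the lengths. We assess algorithms by the *differential* ratio $\frac{wor-apx}{wor-opt}$, where $opt$, $apx$ and $wor$ are the values of a best solution, the computed solution and a worst solution.

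The differential approximability of $k$VRP was first studied by Bazgan, Hassin and Monnot [3]. Their Theorem 1 gives the ratio $\frac12$ for arbitrary lengths. Its proof replaces the depot by $2n$ copies, computes a minimum 2-matching as a lower bound, and builds three solutions from each cycle. The construction has five cases, according to whether the cycle meets the depot and to its size modulo 2 or 3. A related construction gives $\frac13$ for CONSTRAINED VRP [3, Theorem 6]. For METRIC $k$VRP they obtain $\min\{\frac23,\frac{k-1}{k+1}\}$ [3, Theorem 3].

We reprove these three results. The main simplification is to decompose an optimal solution instead of a 2-matching relaxation. Once the depot is removed, an optimal solution consists of paths, so it is the union of two matchings. The algorithm need not find these two matchings, since it can compute one that is at least as good as both. The auxiliary graph, the lower bound and the five cases then disappear. So do the odd cycles that are responsible for the ratio $\frac13$. We do not treat the hardness results of [3] or its results on MIN-SUM E$k$TSP.

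The ingredients are classical. We measure a solution by the *savings* of Clarke and Wright [6]. Matchings on savings are used heuristically by Altinkemer and Gavish [1], and they are known to solve the problem exactly when routes have at most two customers (see, e.g., [5]). Splitting paths into two matchings is a standard step in path and cycle packing (see, e.g., [12]). The closest earlier argument is in [3, Section 3.2], where a perfect matching gives $\frac12$ in the metric case. That analysis shortcuts an optimal solution to a Hamiltonian cycle and therefore needs the triangle inequality. Our Theorem 2 uses the cycle cutting of [3, Theorem 3], which goes back to the tour partitioning of Haimovich and Rinnooy Kan [9], and applies it to savings.

The journal version [4] of [3] also uses MAX TSP in the metric case. As we recall it, that reduction is based on savings, and we claim no novelty for Lemma 1. We also recall improved differential ratios for $k$VRP due to Nagoya [11]. We have not been able to consult that paper, so we do not claim that the non-metric form of Theorem 2 is new. Our contribution is the short proof of Theorem 1 and the bound it gives in Theorem 3.

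Section 2 fixes the terminology. Section 3 treats $k$VRP, first the bound $\frac12$ and then the bounds that [3] proves in the metric case. Section 4 treats CONSTRAINED VRP.

## 2 Terminology

An instance is a complete undirected graph on the *depot* $0$ and the *customers* $1,\dots,n$, with rational lengths $d_{i,j}\ge0$. The triangle inequality is not assumed for $d$. A *route* is a sequence $(0,i_1,\dots,i_m,0)$ with $m\ge1$ distinct customers. Its length is the sum of the lengths of its steps; in particular, $(0,i,0)$ has length $2d_{0,i}$. A *solution* is a set of routes that visits every customer exactly once, and its value $val$ is its total length.

**$k$VRP**
Input: The lengths $d$.
Constraint: Every route has at most $k$ customers.
Output: A solution of minimum value.

**CONSTRAINED VRP**
Input: The lengths $d$, a metric $\ell$ on the vertices, and $\lambda>0$.
Constraint: Every route has $\ell$-length at most $\lambda$.
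Output: A solution of minimum value.

**$k$WVRP**
Input: The lengths $d$ and customer weights $w_i\ge0$.
Constraint: The customers of every route have total weight at most $k$.
Output: A solution of minimum value.

We write $opt$ and $wor$ for the least and the greatest value of a feasible solution. A feasible solution is a *$\delta$ differential approximation* if
$$val\le\delta\,opt+(1-\delta)\,wor .$$
A problem is *$\delta$ differential approximable* if such a solution can be found in polynomial time for every feasible instance.

The only outside results needed for our theorems are two textbook algorithms.

- A maximum weight matching, not necessarily perfect, of a graph with rational edge weights can be computed in polynomial time [8]. This is all that Theorems 1 and 3 use.
- A *binary 2-matching* is a set of vertex-disjoint cycles, each with at least three edges, that covers all vertices. In a complete graph on at least three vertices, one of maximum weight can be computed in polynomial time [7, Chapter 5].

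## 3 $k$VRP

### 3.1 General $k$VRP

The *links* of a solution are its edges between two customers. They partition the customers into paths, some of which may be single vertices. Conversely, any set $F$ of edges that partitions the customers into paths defines a solution, obtained by joining both ends of each path to the depot. We identify a solution with its set of links. Thus $\emptyset$ serves every customer separately, and its value is $W=2\sum_{i=1}^n d_{0,i}$.

The *saving* of a link $(i,j)$ is
$$s_{i,j}=d_{0,i}+d_{0,j}-d_{i,j},$$
which may be negative. We write $s(F)$ for the total saving of $F$, and $F^*$ for an optimal solution.

**Lemma 1.** *Suppose that $\emptyset$ is feasible, and let $0\le\delta\le1$. Every feasible $F$ with $s(F)\ge\delta\,s(F^*)$ is a $\delta$ differential approximation.*

*Proof.* Build a solution $F$ from $\emptyset$ by adding its links one at a time. Adding $(i,j)$ replaces one copy of each of $(0,i)$ and $(0,j)$ by $(i,j)$. Hence $val(F)=W-s(F)$, and in particular $opt=W-s(F^*)$. Since $\emptyset$ is feasible, $W\le wor$. Therefore
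$$val(F)\le W-\delta\,s(F^*)=\delta\,opt+(1-\delta)W\le\delta\,opt+(1-\delta)\,wor.\qquad\square$$

**Theorem 1.** *For every $k\ge3$, $k$VRP is $\frac12$ differential approximable.*

*Proof.* Output a matching $M$ on the customers with maximum total saving. Its routes have one or two customers, so it is feasible. Coloring the edges of each path of $F^*$ alternately splits $F^*$ into two matchings $M_1$ and $M_2$. Thus
$$s(F^*)=s(M_1)+s(M_2)\le2\,s(M),$$
and Lemma 1 applies with $\delta=\frac12$. $\square$

The analysis is tight, even for a metric. Take three customers, with $d_{1,3}=2$ and all other lengths equal to 1. Then $s_{1,2}=s_{2,3}=1$ and $s_{1,3}=0$. So $wor=6$ and $opt=4$, while the algorithm returns a solution of value 5.

### 3.2 The bounds for METRIC $k$VRP

We now use a 2-matching in place of the matching. The resulting bounds are those proved in [3] for metric lengths, but the argument applies to all lengths.

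**Theorem 2.** *For every $k\ge3$, $k$VRP is $\min\{\frac23,\frac{k-1}{k+1}\}$ differential approximable. In particular, this holds for METRIC $k$VRP.*

*Proof.* Let $\delta=\min\{\frac23,\frac{k-1}{k+1}\}$. We may assume $n\ge3$, since otherwise there are at most two solutions. Put $s^+_{i,j}=\max\{s_{i,j},0\}$, and compute a binary 2-matching $B$ on the customers with maximum $s^+$-weight. The paths of $F^*$ can be joined into a Hamiltonian cycle on the customers, so $s^+(B)\ge s(F^*)$.

Let $C$ be a cycle of $B$ with edges $e_0,\dots,e_{m-1}$ in cyclic order, and let $q=\lceil m/k\rceil$. For any $t$, deleting the $q$ edges $e_t,e_{t+k},\dots,e_{t+(q-1)k}$ (indices mod $m$) leaves paths of at most $k$ vertices. Each edge is deleted for exactly $q$ of the $m$ values of $t$. So the best $t$ loses at most $\frac qm\,s^+(C)$.

We have $\frac qm\le1-\delta$. Indeed, if $q=1$ then $\frac qm\le\frac13$. If $q\ge2$ then $m\ge(q-1)k+1$, so $2m-q(k+1)\ge(q-2)(k-1)\ge0$, that is, $\frac qm\le\frac2{k+1}$.

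Cut every cycle of $B$ in the best way, and then discard the links of negative saving. The remaining set $F$ is feasible and satisfies $s(F)\ge\delta\,s^+(B)\ge\delta\,s(F^*)$. Lemma 1 concludes the proof. $\square$

Heavier algorithms give better ratios through the same lemma, as follows. Add dummy vertices until there are $kn$ vertices other than the depot. Give weight $s^+$ to the edges between customers and weight 0 to the others. Then $F^*$ extends to a partition into paths of exactly $k$ vertices, and the positive edges of any such partition form a feasible solution. So, for fixed $k$, a standard $\rho$-approximation for the maximum weight of such a partition yields a $\rho$ differential approximation for $k$VRP. For complete graphs with nonnegative weights, $\rho=\frac7{12}$ is known for $k=3$ [2] and $\rho=\frac34$ for $k=4$ [10].

## 4 CONSTRAINED VRP

The proof of Theorem 1 uses the constraint only to ensure that certain routes with one or two customers are feasible. It therefore carries over to other constraints.

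**Theorem 3.** *CONSTRAINED VRP, with a metric $\ell$ and arbitrary lengths $d$, is $\frac12$ differential approximable.*

*Proof.* By the triangle inequality for $\ell$, a feasible route stays feasible when some of its customers are skipped. Applied to the routes of $F^*$, this shows that every route $(0,i,0)$ is feasible. It also shows that $F^*$ is contained in the graph $H$ of those pairs $(i,j)$ for which $(0,i,j,0)$ is feasible.

Output a matching $M$ of $H$ with maximum total saving. Both $\emptyset$ and $M$ are feasible solutions. As before, $F^*$ is the disjoint union of two matchings of $H$, so $s(F^*)\le2\,s(M)$, and Lemma 1 applies. $\square$

The example after Theorem 1, with $\ell=d$ and $\lambda=4$, shows that this analysis is also tight.

MIN METRIC DISTANCE is the case of CONSTRAINED VRP in which $\ell=d$. For this problem and for $k$WVRP, the bound in [3] is $\frac13$.

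**Corollary 1.** *MIN METRIC DISTANCE and $k$WVRP, with nonnegative customer weights, are $\frac12$ differential approximable.*

*Proof.* The first problem is covered by Theorem 3. In the second, skipping customers also preserves feasibility, and this is the only property of the constraint used in the proof of Theorem 3. $\square$
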